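# Sharp Curiosity Thresholds for Bisimulation Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation metric learning collapses when rewards are uninformative. One proposed remedy adds the error of a latent forward model to the reward. However, this error is measured in the embedding that the reward defines, so it shrinks when the embedding does. We determine when this feedback loop can sustain a representation. The answer depends on a single curiosity gain $\kappa$ and on the transition weight $c_T$ of the metric. For a Euclidean embedding with a deterministic forward model, curiosity alone can sustain a non-collapsed equilibrium in some environment if and only if $\kappa^2+c_T^2>1$. Strictly below this threshold, joint stochastic gradient training with small steps and constant extrinsic reward collapses almost surely, however the hidden layers and the policy change. The threshold drops to exactly $\kappa=1-c_T$ for a Gaussian forward model. For an arbitrary latent norm, we determine it up to an absolute constant. For the exact on-policy metric, it is $(2+o(1))(1-c_T)$ as $c_T\to1$, and invariance to distractors can fail strictly before it is reached.

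## 1 Introduction

A state encoder for reinforcement learning (RL) should keep the distinctions that matter for the task and discard the others. *Bisimulation metrics* [7] make this precise: two states are close when their rewards are close and their successors are close. Deep Bisimulation for Control (DBC) [23] trains an encoder whose distances follow the on-policy bisimulation metric (PBSM) [3].

Such a metric takes its entire scale from the reward. Kemertas and Aumentado-Armstrong [10] bounded its diameter by the spread of the rewards, and showed that sparse rewards can therefore cause embedding *collapse*. One of their remedies is curiosity: the squared error of the latent forward model is scaled, clamped and added to the reward. They tuned its weight empirically, and listed the absence of a principled choice as a limitation.

This remedy is circular. Consider an agent in a building with no rewards and a television in one room. If the encoder represents the screen, then that room is hard to predict and earns a bonus. The bonus separates the room from the rest of the building, which keeps the embedding from shrinking. If the embedding does shrink, then the errors and the bonus shrink too. We therefore ask: *how much curiosity is needed for a bisimulation embedding to sustain itself?*

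**Contributions** We (i) find the exact threshold for Euclidean embeddings; (ii) show that joint training collapses below it from every initialization; (iii) determine how it depends on the forward model and on the latent norm; (iv) find it asymptotically for the exact PBSM; and (v) give a range of curiosity weights, optimal up to a constant, in which the exact metric is unique and ignores distractors.

## 2 Related Work

**Collapse in Metric Learning** The collapse bounds of [10, Lemmas 2 and 3] treat the reward as given, as does the fixed-point theory of [11]. Later work counters collapse with unit-norm embeddings [22] and reward scaling [21], or derives exploration bonuses from a metric [19]. The closest guarantee is due to Liang et al. [12], who prove non-degeneracy when rewards are drawn from a predictor with a positive variance floor. That floor does not shrink with the embedding, so their analysis involves no feedback loop. The empirical study of Luo et al. [13] removes the intrinsic reward from the method of [10]. Tang et al. [17] prove non-collapse for a self-predictive objective, which has no reward term.

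**Curiosity and Feedback Stability** Prediction-error bonuses [15] are known to attract agents to noise [2]. That effect acts through the policy, whereas ours is present even with a single action. To our knowledge, no earlier work analyzes a bisimulation metric whose reward depends on the metric itself.

Our proofs borrow several classical ideas. Mean-square analysis under a stationary distribution follows [18]. Our training bound combines the energy inequality for least-mean-squares updates [9, 16] with a small-gain argument [20]. Lemma 2 is a quantitative form of a theorem of Figiel and Pisier [8]. The use of lines over a finite field to obstruct couplings is due to Tsirelson, as described in [4].

## 3 Technical Approach

We first define the feedback loop and its equilibria. We then analyze learned embeddings, and finally the exact metric. All proofs are in Appendix B.

### 3.1 Preliminaries

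Consider a Markov decision process (MDP) with states $\mathcal S$, transition kernel $\mathcal P$, bounded extrinsic reward $r_E$ and policy $\pi$. Fix $c_R>0$ and $c_T\in(0,1)$. The PBSM of an expected reward $r^\pi$ is the pseudo-metric solving

$$d(s_i,s_j)=c_R|r^\pi(s_i)-r^\pi(s_j)|+c_T\,W_1(d)\big(\mathcal P^\pi(\cdot|s_i),\mathcal P^\pi(\cdot|s_j)\big),\tag{1}$$

where $W_1(d)$ is the Wasserstein distance with cost $d$.

**Definition 1 (Curiosity gain).** Given $\eta,R_I>0$, a prediction error of size $t$ earns the bonus $g(t)=\min(R_I,\eta t^2)$. It saturates at $\tau=\sqrt{R_I/\eta}$. Its *gain* is

$$\kappa=c_R\sqrt{\eta R_I}.$$

In the notation of [10], $R_I=R_{\max,I}$ and $\eta=\eta_r/(2n)$, where $n$ is the latent dimension. The function $c_Rg$ is $2\kappa$-Lipschitz, and

$$c_R\,g(t)\le\kappa t,\qquad c_R\,g(\tau)=c_RR_I=\kappa\tau.\tag{2}$$

The learner has an encoder $\phi:\mathcal S\to\mathbb R^n$ and a forward model. On a transition $(s,a,s')$, the model outputs a point prediction $m$ of $\phi(s')$. The error is $e=\phi(s')-m$, the intrinsic reward is $r_I=g(\|e\|)$, and the total reward is $r=r_E+r_I$. For two independent transitions $i$ and $j$, set

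$$\widehat d=\|\phi(s_i)-\phi(s_j)\|,\qquad T=c_R|r_i-r_j|+c_T\|m_i-m_j\|,\qquad J=\tfrac12\mathbb E(\widehat d-T)^2.\tag{3}$$

This is the metric loss with observed rewards and a deterministic forward model, as in [10]. Gradients never pass through the target $T$ or through the regression target of the forward model. The norm is Euclidean unless stated otherwise.

**Assumption 1 (A1, stationary data).** The states $s$ and $s'$ have the same distribution.

A1 holds for data from a stationary distribution of a policy, or from a mixture of these over past policies. We assume it throughout Sec. 3.2.

For a random vector $x$, write $\sigma_x^2=\mathbb E\|x-\mathbb Ex\|^2$. We abbreviate $\sigma_{\phi(s)}$ to $\sigma_\phi$ and $\sigma_{r_E}$ to $\sigma_E$. The encoder is *collapsed* if $\phi(s)$ is almost surely constant. The mean distance, used to measure collapse in [10], satisfies $\mathbb E\widehat d\le\sqrt2\sigma_\phi$.

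**Definition 2 (Equilibrium).** A square-integrable pair $(\phi,m)$ is an *equilibrium* if

$$\text{(E1)}\quad\mathbb E\big[\widehat d(\widehat d-T)\big]\le0,\qquad\qquad\text{(E2)}\quad\mathbb Ee=0,\quad\mathbb E\langle e,m\rangle=0.$$

**Remark 1.** Suppose both networks end in trainable affine layers, and the forward model is trained by least squares. Then every stationary point of training is an equilibrium. This remains true if $\phi$ is constrained to a ball around the origin. It also remains true after adding any losses that read $\phi$ through their own trainable linear layers, such as critic and inverse dynamics losses.

### 3.2 Theoretical Analysis

#### 3.2.1 A Sharp Threshold for Collapse

The PBSM can exceed reward differences by a factor of $1/(1-c_T)$. Our starting point is that the *unpredictable* part of a Euclidean embedding gains only the square root of this factor.

**Lemma 1 (Reward dispersion bounds prediction error).** At every equilibrium,

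$$\sigma_e^2\le\frac{c_R^2}{1-c_T^2}\,\sigma_r^2.$$

Since the bonus is computed from this part alone, the same square root appears in the threshold.

**Theorem 1 (Collapse bound with curiosity).** Let $\Gamma=\sqrt{c_T^2+\kappa^2}$. The following hold at every equilibrium of every MDP.

(a) If $\Gamma<1$, then $\sigma_\phi\le\dfrac{c_R}{1-\Gamma}\,\sigma_E$.

(b) If $r_E$ is constant and $\phi$ is not collapsed, then $0<\mathbb Er_I\le R_I\Big(1-\dfrac{1-c_T^2}{\kappa^2}\Big)$. In particular, $\Gamma>1$.

Thus, below the threshold, curiosity only replaces $c_T$ by $\Gamma$ in the collapse bound. The embedding still vanishes with the extrinsic reward dispersion. By Remark 1, an inverse dynamics loss does not change this conclusion, whatever its weight.

Definition 2 is a weak requirement, so we prove the converse in a stronger sense.

**Theorem 2 (The threshold is sharp).** Let $n\ge2$ and $\kappa^2+c_T^2>1$. There is an irreducible finite Markov chain with $r_E=0$ for which the following hold, with $m$ the exact conditional mean.

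(a) There is a non-collapsed equilibrium at which the gradient of $J$ with respect to every vector $\phi(s)$ vanishes.

(b) There are features $h:\mathcal S\to\mathbb R^2$ and a non-empty open set of initial matrices $W$ from which gradient flow for the encoder $\phi=Wh$ keeps $\sigma_\phi$ bounded away from zero forever.

In the hyper-parameters of [10], curiosity alone can therefore sustain an embedding in some environment if and only if

$$\eta_r>\frac{2n\,(1-c_T^2)}{c_R^2\,R_{\max,I}}.\tag{4}$$

#### 3.2.2 Collapse during Joint Training

During training, the forward model lags behind the encoder and the policy keeps changing. One might hope that the resulting errors keep the bonus alive below the threshold. We show that they do not.

At step $k$, let a transition distribution satisfying A1 and feature maps $h_k(s)$ and $f_k(s,a)$ of norm at most $B$ be chosen as *arbitrary* functions of the past. These represent the policy and the hidden layers of both networks. Draw $b\ge2$ independent transitions and set

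$$\phi_k=W_kh_k,\qquad m_i=V_kf_k(s_i,a_i)+v_k.$$

The bias $v_k$ is fitted to the batch, so that $\sum_ie_i=0$. Update both output layers simultaneously:

$$W_{k+1}=W_k-\alpha\nabla_W\frac1{2b^2}\sum_{i,j}(\widehat d_{ij}-T_{ij})^2,\qquad V_{k+1}=V_k-\beta\nabla_V\frac1{2b}\sum_i\|e_i\|^2.$$

The gradient of the norm at zero is taken to be zero. Let $\sigma_{\phi,k}$ and $\sigma_{E,k}$ be the dispersions under the distribution of step $k$.

**Theorem 3 (Collapse from every initialization).** Suppose $0<\alpha\le1/(2B^2)$, $0<\beta<1/B^2$ and

$$\Gamma_\beta:=\Big(c_T^2+\frac{\kappa^2}{1-\beta B^2}\Big)^{1/2}<1.$$

Then, for every $K$,

$$\Big(\sum_{k<K}\mathbb E\sigma_{\phi,k}^2\Big)^{1/2}\le\frac1{1-\Gamma_\beta}\left[c_R\Big(\sum_{k<K}\mathbb E\sigma_{E,k}^2\Big)^{1/2}+\frac{\|W_0\|_F}{\sqrt\alpha}+\frac{\sqrt2\,\|V_0\|_F}{\sqrt\beta}\right].$$

In particular, if $r_E$ is constant, then $\sigma_{\phi,k}\to0$ almost surely.

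The result needs neither decaying step sizes nor an accurate forward model. Its condition holds for small $\beta$ whenever $\Gamma<1$.

#### 3.2.3 On the Choice of Forward Model and Norm

DBC predicts a Gaussian $\mathcal N(m,\Sigma)$ and replaces $\|m_i-m_j\|$ in Eq. (3) by the $W_2$ distance between the predictions. Predicted noise then enters the target directly, which changes the order of the threshold.

**Theorem 4 (Gaussian forward models).** Let $m$ and $\Sigma$ be the mean and covariance of $\phi(s')$ given $(\phi(s),a)$, where $\Sigma$ may be replaced by its diagonal. With the $W_2$ target, some MDP with constant $r_E$ has a non-collapsed equilibrium if and only if $\kappa+c_T>1$.

We now return to point predictions and vary the norm. Let $X=(\mathbb R^n,\|\cdot\|)$ be any normed space with $n\ge2$. Use its norm in $\widehat d$, $T$ and $r_I$, and let $m=\mathbb E[\phi(s')\,|\,\phi(s),a]$. Let $\kappa_X$ be the infimum of the gains at which some MDP with constant $r_E$ has a non-collapsed square-integrable encoder satisfying (E1). Let $\Lambda_X$ be the largest number such that

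$$c_T\|x\|+\Lambda_X\|y\|\le\max(\|x+y\|,\|x-y\|)\qquad\text{for all }x,y\in X.\tag{5}$$

This number measures the convexity of the unit ball.

**Theorem 5 (The threshold for any norm).** For every such $X$ and every $c_T$,

$$\Lambda_X/50\le\kappa_X\le\Lambda_X.$$

For the $L_q$ norm with $q$ fixed, Appendix A gives the following orders as $c_T\to1$:

$$\kappa_X\asymp\begin{cases}1-c_T,&q\in\{1,\infty\},\\(1-c_T)^{1/2},&1<q\le2,\\(1-c_T)^{1-1/q},&2\le q<\infty.\end{cases}$$

In a round ball, averaging over noisy successors pulls the prediction inward, and the bonus must make up for this loss. On a flat face of the ball there is no such loss.

### 3.3 Intrinsic Rewards and the Exact Metric

The loop also makes sense without an encoder. Let the MDP be finite. For a pseudo-metric $d$, the error of the true model on a transition is

$$\mathrm{err}_d(s,a,s')=W_1(d)\big(\delta_{s'},\mathcal P(\cdot|s,a)\big)=\sum_y\mathcal P(y|s,a)\,d(s',y).$$

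This is the error of the mean prediction for the embedding $s\mapsto\delta_s$, under the Kantorovich–Rubinstein seminorm of $d$. Define

$$r_d(s)=r_E^\pi(s)+\mathbb E\big[g(\mathrm{err}_d(s,a,s'))\,\big|\,s\big].$$

Let $\mathcal C(d)$ be the right side of Eq. (1) with reward $r_d$. We call its fixed points *self-consistent metrics*.

Write $\mathrm{osc}(f)=\max f-\min f$. Call an equivalence relation a *bisimulation* if equivalent states share $r_E^\pi$, their action distribution and, for each action, their transition probabilities to each class. For example, states that differ only in an independent distractor ignored by the policy are related by a bisimulation.

**Theorem 6 (Self-consistent metrics).** A self-consistent metric always exists.

(a) If $\kappa<2(1-c_T)$, then for every initial pseudo-metric $d$,

$$\limsup_{k\to\infty}\,\mathrm{diam}\big(\mathcal S;\mathcal C^k(d)\big)\le\frac{c_R}{1-c_T-\kappa/2}\,\mathrm{osc}(r_E^\pi).$$

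(b) If $\kappa<(1-c_T)/4$, then the self-consistent metric is unique, attracts all iterates, and vanishes on pairs related by a bisimulation.

Setting $\kappa=0$ in (a) recovers the diameter bound of [10, Lemma 2]. The next result shows that the constant $2$ is asymptotically optimal, and that the order in (b) is optimal.

**Theorem 7 (Self-sustaining distractors).** Let $H=1/(1-c_T)$ and $\epsilon=(\ln H/H)^{1/3}$. There is an absolute constant $C$ such that, for all large $H$, some Markov chain with $O(H^9)$ states has the following properties.

(a) If $r_E=0$ and $\kappa\ge(2+C\epsilon)(1-c_T)$, then there is a locally attracting self-consistent metric of diameter at least $(\frac12-C\epsilon)c_RR_IH$. Its mean distance is positive under every stationary distribution.

(b) Let $1.8(1-c_T)\le\kappa\le2(1-c_T)$, and append to the state a bit that never changes. For a suitable $r_E$ that ignores this bit, some self-consistent metric separates states that differ only in the bit.

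Hence there are gains that already admit distractors, yet cannot prevent collapse in any environment with constant extrinsic reward.

**Summary** The critical gains are as follows.

| Setting | Critical gain | Precision |
|---|---|---|
| Euclidean norm, point predictions | $\sqrt{1-c_T^2}$ | exact |
| Euclidean norm, Gaussian predictions | $1-c_T$ | exact |
| Any norm, point predictions | $\Lambda_X$ | within a factor of $50$ |
| Exact PBSM | $2(1-c_T)$ | asymptotically exact as $c_T\to1$ |

## 4 Numerical Illustration

We ran no experiments, but the formulas can be evaluated at the Gym settings of [10], where $n=50$ and $R_{\max,I}=0.1$. The critical values of $\eta_r$ for the two weightings considered there are:

| $(c_R,c_T)$ | Point predictions | Gaussian predictions |
|---|---|---|
| $(1,\ 0.99)$ | $19.9$ | $0.1$ |
| $(0.5,\ 0.5)$ | $3000$ | $1000$ |

The tuned values in [10] are $0.1$, $2$ and $20$, so the thresholds in the first row lie in the range used in practice. At $c_T=0.99$, the type of forward model changes the critical weight by a factor of $199$. The comparison is only indicative, because that implementation uses Huber distances.

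## 5 Conclusion

**Limitations and Impact** Our thresholds range over all environments, so exceeding one does not prevent collapse in a given task. The equilibria of Sec. 3.2 are stationary points and need not have zero loss. The results on learned embeddings assume stationary data and do not cover output normalization or weight decay. Theorem 3 assumes plain gradient steps on the output layers, with no auxiliary gradient on $W$. We measure collapse by scale, so a head with diverging weights might still read a shrinking embedding. Finally, we do not determine the exact constants in Theorems 5 and 6(b).

**Discussion** Curiosity can help a bisimulation embedding in two ways. It can lead the agent to extrinsic rewards, which appears in our bounds through $\sigma_E$. It can also hold the embedding up directly. We have determined when the second mechanism can work on its own, and shown that for the exact metric it comes with a risk of encoding distractors. This suggests using the bonus for exploration while keeping its gain inside the metric target small.

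## References

[1] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[2] Y. Burda et al. Large-scale study of curiosity-driven learning. *ICLR*, 2019.

[3] P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*, 2020.

[4] G. Ceillier and C. Leuridan. Filtrations at the threshold of standardness. arXiv:1208.0110.

[5] J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.*, 1936.

[6] S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[7] N. Ferns, P. Panangaden and D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.

[8] T. Figiel and G. Pisier. Séries aléatoires dans les espaces uniformément convexes ou uniformément lisses. *C. R. Acad. Sci. Paris*, 1974.

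[9] B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*, 1996.

[10] M. Kemertas and T. Aumentado-Armstrong. Towards robust bisimulation metric learning. *NeurIPS*, 2021.

[11] M. Kemertas and A. Jepson. Approximate policy iteration with bisimulation metrics. *TMLR*, 2022.

[12] D. Liang, R. Liu, L. Wan, Y. Liu and B. An. Task-aware exploration via a predictive bisimulation metric. arXiv:2602.18724.

[13] Z. Luo, T. Ni, P.-L. Bacon, D. Precup and X. Si. Understanding behavioral metric learning. arXiv:2506.00563.

[14] G. Nordlander. The modulus of convexity in normed linear spaces. *Ark. Mat.*, 1960.

[15] D. Pathak, P. Agrawal, A. Efros and T. Darrell. Curiosity-driven exploration by self-supervised prediction. *ICML*, 2017.

[16] R. Schapire and M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 1996.

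[17] Y. Tang et al. Understanding self-predictive learning for reinforcement learning. *ICML*, 2023.

[18] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

[19] Y. Wang et al. Efficient potential-based exploration in reinforcement learning using inverse dynamic bisimulation metric. *NeurIPS*, 2023.

[20] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 1966.

[21] H. Zang et al. Understanding and addressing the pitfalls of bisimulation-based representations in offline reinforcement learning. *NeurIPS*, 2023.

[22] H. Zang, X. Li and M. Wang. SimSR: simple distance-based state representations for deep reinforcement learning. *AAAI*, 2022.

[23] A. Zhang, R. McAllister, R. Calandra, Y. Gal and S. Levine. Learning invariant representations for reinforcement learning without reconstruction. *ICLR*, 2021.

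## Appendix A: Convexity of Norms

In the appendices, $c=c_T$, $\Lambda=\Lambda_X$ and $\mathrm{rms}(x)=(\mathbb E\|x\|^2)^{1/2}$.

Nordlander's theorem [14] states that if $2\le\dim X<\infty$ and $t\in(0,1)$, there are $x,y$ with $\|x\pm y\|\le1$, $\|y\|\ge t$ and $\|x\|\ge\sqrt{1-t^2}$. Taking $t=\sqrt{1-c^2}$ gives the upper bound in

$$1-c\le\Lambda\le\sqrt{1-c^2}.\tag{6}$$

The lower bound holds because $\|x\|$ and $\|y\|$ are at most $\max\|x\pm y\|$. For the $L_q$ norms we have more precise values.

- For $q\in\{1,\infty\}$, there are unit vectors $x,y$ with $\|x\pm y\|=1$. Hence $\Lambda=1-c$.
- For $2\le q<\infty$, Clarkson's inequality [5] reads $\|x\|^q+\|y\|^q\le\frac12(\|x+y\|^q+\|x-y\|^q)$, with equality for disjoint supports. Hölder's inequality then gives $\Lambda=(1-c^{q'})^{1/q'}$, where $q'=q/(q-1)$.
- For $1<q\le2$, we have $\|x\|^2+(q-1)\|y\|^2\le\frac12(\|x+y\|^2+\|x-y\|^2)$ by [1]. Hence $\Lambda\ge\sqrt{(q-1)(1-c^2)}$.

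Figiel and Pisier [8] showed that uniform convexity passes from $X$ to random vectors in $X$. We need an absolute constant, so we include a proof.

**Lemma 2 (Convexity for random vectors).** If $x,y$ are random vectors in $X$ with $\mathrm{rms}(x\pm y)\le1$, then

$$c\,\mathrm{rms}(x)+\tfrac{\Lambda}{17}\,\mathrm{rms}(y)\le1.$$

*Proof.* Let $\delta=1-c$, so that $\Lambda^2\le2\delta$ by Eq. (6). For $f,w$ in the dual space, define

$$S(f,w)=\tfrac12(\|f+w\|+\|f-w\|)-\|f\|,\qquad D(f,w)=\tfrac12(\|f+w\|^2+\|f-w\|^2)-\|f\|^2.$$

First, suppose $\|w\|\le\Lambda\|f\|$. Let $u_\pm$ be unit vectors at which $f\pm w$ attain their norms, and write $u_\pm=x_0\pm y_0$. By Eq. (5) and $\|x_0\|\le1$,

$$S(f,w)=f(x_0)+w(y_0)-\|f\|\le\|f\|(\|x_0\|+\Lambda\|y_0\|-1)\le\delta\|f\|.\tag{7}$$

Second, we claim that for all $f,w$,

$$D(f,w)\le8\delta\big(\|f\|^2+4\|w\|^2/\Lambda^2\big).\tag{8}$$

If $\|w\|\ge\|f\|/2$, then $D\le2\|f\|\|w\|+\|w\|^2\le5\|w\|^2\le10\delta\|w\|^2/\Lambda^2$. Otherwise, we may assume $\|f\|=1$ and $0<\|w\|<1/2$. Let $k=\lceil2\|w\|/\Lambda\rceil$ and $u=w/k$. For $|j|<k$, we have $\frac12\le\|f+ju\|\le\frac32$ and $\|u\|\le\Lambda/2$. Summing second differences and using Eq. (7) gives

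$$S(f,w)=\sum_{|j|<k}(k-|j|)\,S(f+ju,u)\le\tfrac32\delta k^2\le3\delta\big(1+4\|w\|^2/\Lambda^2\big).$$

Since $0\le S\le\|w\|\le\frac12$, we also have

$$D=S(2+S)+\tfrac14(\|f+w\|-\|f-w\|)^2\le\tfrac52S+\|w\|^2.$$

Together with $\Lambda^2\le2\delta$, this proves Eq. (8).

Third, by duality choose random functionals $f,w$ with $\mathrm{rms}(f)\le1$ and $\mathrm{rms}(w)\le\Lambda/2$, such that $\mathbb Ef(x)=\mathrm{rms}(x)$ and $\mathbb Ew(y)=\frac\Lambda2\mathrm{rms}(y)$. Cauchy–Schwarz and Eq. (8) give

$$\mathrm{rms}(x)+\tfrac\Lambda2\mathrm{rms}(y)=\tfrac12\mathbb E\big[(f+w)(x+y)+(f-w)(x-y)\big]\le\sqrt{1+16\delta}\le1+8\delta.$$

Average this with $\mathrm{rms}(x)\le1$, using weights $1/8$ and $7/8$, to obtain $\mathrm{rms}(x)+\frac\Lambda{16}\mathrm{rms}(y)\le1+\delta$. Multiply by $c$ and add $\delta^2\mathrm{rms}(y)\le\delta^2$. The right side becomes $1$, and the coefficient of $\mathrm{rms}(y)$ is at least $\Lambda(\frac{1-\delta}{16}+\delta^2)\ge\Lambda/17$. ∎

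## Appendix B: Proofs

**Proof of Remark 1.** The two parts of (E2) are the least-squares conditions for shifting and rescaling $m$.

For (E1), we use the rescaling symmetry familiar from [6]. Replace $\phi$ by $t\phi$, and divide by $t$ each weight matrix through which another network reads $\phi$. With all targets frozen, only $J$ changes, and its derivative at $t=1$ is $\mathbb E[\widehat d(\widehat d-T)]$. This vanishes at an unconstrained stationary point. Under a ball constraint, decreasing $t$ is feasible, so the derivative is non-positive. ∎

**Proof of Lemma 1 and Theorem 1.** By A1 and (E2),

$$\sigma_\phi^2=\sigma_m^2+\sigma_e^2.\tag{9}$$

By (E1) and Cauchy–Schwarz, $\mathrm{rms}(\widehat d)\le\mathrm{rms}(T)$. Independent copies satisfy $\mathrm{rms}(x_i-x_j)=\sqrt2\sigma_x$, so Minkowski's inequality gives

$$\sigma_\phi\le c_R\sigma_r+c\,\sigma_m.\tag{10}$$

By Eq. (9) and Cauchy–Schwarz, $c\,\sigma_m+\sqrt{1-c^2}\,\sigma_e\le\sigma_\phi$. Comparing with Eq. (10) proves Lemma 1.

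For (a), Eq. (2) and $\mathbb Ee=0$ give $c_R\sigma_r\le c_R\sigma_E+\kappa\sigma_e$. Hence

$$\sigma_\phi\le c_R\sigma_E+\kappa\sigma_e+c\,\sigma_m\le c_R\sigma_E+\Gamma\sigma_\phi.$$

For (b), Eqs. (9) and (10) force $\sigma_r>0$, so $\bar r:=\mathbb Er_I>0$. Since $0\le r_I\le R_I$, we have $\sigma_r^2\le\bar r(R_I-\bar r)$. Lemma 1 then gives

$$\bar r\le\eta\sigma_e^2\le\frac{\eta c_R^2}{1-c^2}\,\bar r(R_I-\bar r).$$

Divide by $\bar r$ and rearrange. ∎

**Proof of Theorem 2.**

*The chain.* Since $\kappa^2+c^2>1$, there are an odd prime $N$ and a multiple $\theta\in(0,\pi/2)$ of $2\pi/N$ with $c\cos\theta+\kappa\sin\theta>1$. Put

$$a_0=\frac{\kappa\tau}{1-c\cos\theta},\qquad\text{so that}\qquad a_0\sin\theta>\tau.$$

The states are a quiet state $o$ and a ring $\mathbb Z_N$. For a small $p>0$, let $\rho$ give mass $1-p$ to $o$ and $p/N$ to each ring state. At each step, the chain resets to a sample from $\rho$ with probability $p$. Otherwise, $o$ stays in place and a ring state $j$ moves to $j\pm1$ with equal probabilities. The chain is irreducible, with stationary distribution $\rho$.

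Let $h(o)=0$ and $h(j)=(\cos j\theta,\sin j\theta)$. For $\phi=Wh$ with $W\in\mathbb R^{n\times2}$, the conditional mean is $m=(1-p)\cos\theta\,\phi(s)$. A step $o\to o$ has zero error. A step $j\to j\pm1$ has error at least $s_{\min}(W)\sin\theta$, where $s_{\min}$ is the least singular value.

*A potential.* Define

$$U(W)=\frac{1-c\cos\theta}{2N}\sum_j\big(\|Wh(j)\|-a_0\big)^2.$$

The vectors $h(j)$ span at least three distinct lines, so $U(W)=0$ exactly when $W^\top W=a_0^2I$. The function $U$ has compact sublevel sets and is smooth at injective matrices. By Sard's theorem, we can fix a small $u>0$ such that $s_{\min}(W)\sin\theta>\tau$ on $\mathcal N=\{U\le u\}$, and $\nabla U\ne0$ on $\{U=u\}$. This choice does not depend on $p$.

Let $G(W)$ be the gradient of $J$ with frozen targets, for $W\in\mathcal N$. Pairs with equal current states contribute nothing to it. With probability $2p(1-p)^3$, a pair consists of $o$ and a uniform ring state $j$, and neither transition is a reset. The bonuses are then $0$ and $R_I$, so

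$$\widehat d-T=(1-c\cos\theta)\big(\|Wh(j)\|-a_0\big)+O(p).$$

All other pairs with distinct current states have total probability $O(p^2)$. Uniformly on $\mathcal N$, therefore,

$$G(W)=2p\,\big(\nabla U(W)+O(p)\big).\tag{11}$$

*Part (b).* For small $p$, Eq. (11) gives $\langle\nabla U,G\rangle>0$ on the compact set $\{U=u\}$. The field $G$ is locally Lipschitz at injective matrices. Hence the flow $\dot W=-G(W)$ never leaves the open set $\{U<u\}$. On this set, $\sigma_\phi^2\ge p\tau^2$.

*Part (a).* Let $Q:\mathbb R^2\to\mathbb R^n$ be a linear isometry. For $a$ near $a_0$, Eq. (11) gives

$$\langle G(aQ),Q\rangle=2p\big((1-c\cos\theta)(a-a_0)+O(p)\big).$$

For small $p$, this continuous function has a root $a>0$.

Consider the gradients of $J$ with respect to the individual vectors $\phi(s)$ at $\phi=aQh$. They are combinations of differences of embeddings, so they lie in the range of $Q$. The rotations and reflections of the ring preserve the chain, the distances and the targets. Hence the gradient at $o$ is zero, and the gradient at $j$ is $\lambda Qh(j)$ for a common scalar $\lambda$. By the chain rule, $N\lambda=\langle G(aQ),Q\rangle=0$. So all gradients vanish, which implies (E1). The conditional mean satisfies (E2). ∎

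**Proof of Theorem 3.** Write $\mathrm{var}_k$ for the empirical variance over batch $k$, and $\mathrm{avg}$ for the average over its $b^2$ ordered pairs. Then $\mathrm{avg}\|x_i-x_j\|^2=2\,\mathrm{var}_k(x)$. Define

$$[x]=\Big(\sum_{k<K}\mathbb E\,\mathrm{var}_k(x)\Big)^{1/2}.$$

These quantities are finite, because features and rewards are bounded. Write $\phi$ for $\phi_k(s)$ and $\phi'$ for $\phi_k(s')$. By A1, $[\phi']=[\phi]$.

*The encoder.* Its gradient $G$ satisfies $\langle G,W_k\rangle=\mathrm{avg}\,\widehat d(\widehat d-T)$. By Cauchy–Schwarz,

$$\|G\|_F^2\le\mathrm{avg}\|h_k(s_i)-h_k(s_j)\|^2\cdot\mathrm{avg}(\widehat d-T)^2\le2B^2\,\mathrm{avg}(\widehat d-T)^2.$$

Since $2\alpha B^2\le1$,

$$\|W_{k+1}\|_F^2-\|W_k\|_F^2\le\alpha\,\mathrm{avg}\big[-2\widehat d(\widehat d-T)+(\widehat d-T)^2\big]=\alpha\,\mathrm{avg}\big(T^2-\widehat d^{\,2}\big).$$

The errors in each batch sum to zero, so Eq. (2) gives $c_R[r_I]\le\kappa[e]$. Sum the last display over $k$, take expectations, and apply Minkowski's inequality to $T$:

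$$[\phi]\le\frac{\|W_0\|_F}{\sqrt{2\alpha}}+c_R[r_E]+\kappa[e]+c\,[m].\tag{12}$$

*The forward model.* We have $V_{k+1}=V_k+\beta F$ with $F=\frac1b\sum_ie_if_k(s_i,a_i)^\top$. Using $\sum_ie_i=0$ again,

$$\|F\|_F^2\le B^2\mathrm{var}_k(e),\qquad2\langle F,V_k\rangle=\mathrm{var}_k(\phi')-\mathrm{var}_k(m)-\mathrm{var}_k(e).$$

Expanding $\|V_{k+1}\|_F^2$, summing over $k$ and taking expectations gives

$$[m]^2+(1-\beta B^2)[e]^2\le[\phi]^2+\|V_0\|_F^2/\beta.$$

*Closing the loop.* By Cauchy–Schwarz, $\kappa[e]+c[m]\le\Gamma_\beta\big([\phi]+\|V_0\|_F/\sqrt\beta\big)$. Substituting in Eq. (12),

$$(1-\Gamma_\beta)[\phi]\le c_R[r_E]+\frac{\|W_0\|_F}{\sqrt{2\alpha}}+\frac{\|V_0\|_F}{\sqrt\beta}.$$

Given the past, the expected batch variances of $\phi$ and $r_E$ are $(1-1/b)$ times their population variances. Dividing by $\sqrt{1-1/b}\ge1/\sqrt2$ proves the bound. If $r_E$ is constant, then $\mathbb E\sum_k\sigma_{\phi,k}^2<\infty$, so $\sigma_{\phi,k}\to0$ almost surely. ∎

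The next two proofs use the *three-state chain* on $\{o,+,-\}$. The state $o$ is absorbing, and from either other state the successor is uniform on $\{+,-\}$. Data come from the stationary distribution $(1-p,\,p/2,\,p/2)$.

**Proof of Theorem 4.** The independent coupling gives $W_2^2\le\|m_i-m_j\|^2+\mathrm{tr}\,\Sigma_i+\mathrm{tr}\,\Sigma_j$. By Eq. (9), the right side has expectation $2\sigma_\phi^2$. The argument for Eq. (10) now gives $(1-c)\sigma_\phi\le c_R\sigma_r$. If $r_E$ is constant and $\sigma_\phi>0$, it follows that $\mathbb Er_I>0$, and so

$$(1-c)\sigma_\phi\le c_R\sigma_r<c_R\,\mathrm{rms}(r_I)\le\kappa\sigma_e\le\kappa\sigma_\phi.$$

Conversely, let $\kappa+c>1$. On the three-state chain, set $\phi(o)=0$ and $\phi(\pm)=\pm av$, where $v$ is a coordinate vector. The predictions are $\delta_0$ at $o$ and $\mathcal N(0,a^2vv^\top)$ at $\pm$, which are at $W_2$ distance $a$. Thus

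$$\mathbb E\big[\widehat d(\widehat d-T)\big]=2p(1-p)\,a\big(a-c_Rg(a)-ca\big)+2p^2a^2.$$

For small $p$, this is negative at $a=\tau$. It is positive for large $a$. A root gives a non-collapsed equilibrium with equality in (E1). ∎

**Proof of Theorem 5.**

*Upper bound.* Let $\kappa>\Lambda$. The convex function $(u,v)\mapsto\frac c2\|u+v\|+\frac\kappa2\|u-v\|$ exceeds $1$ somewhere on the product of two unit balls, and attains its maximum at a pair of unit vectors. Hence there are $x,y$ with $\|x\pm y\|=1$ and $c\|x\|+\kappa\|y\|>1$. Necessarily $y\ne0$.

On the three-state chain, set $\phi(o)=0$ and $\phi(\pm)=a(x\pm y)$. At the states $\pm$, we have $m=ax$ and $\|e\|=a\|y\|$. Thus

$$\mathbb E\big[\widehat d(\widehat d-T)\big]=2p(1-p)\,a\big(a-c_Rg(a\|y\|)-ca\|x\|\big)+2p^2a^2\|y\|^2.$$

For small $p$, this is negative at $a=\tau/\|y\|$. It is positive for large $a$, so it has a positive root.

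*Lower bound.* Let $r_E$ be constant, and let a non-collapsed $\phi$ satisfy (E1). Put $Z=\phi(s_i')-\phi(s_j')$ and $Y=m_i-m_j$. Given $(\phi(s_i),a_i,\phi(s_j),a_j)$, the vector $Y$ is the conditional mean of both $Z$ and $(Z+Y)/2$. By Jensen's inequality, $\mathrm{rms}(Y)$ is at most the root mean square of each. Apply Lemma 2 to $(Z+Y)/2$ and $(Z-Y)/2$, divided by $\mathrm{rms}(Z)$:

$$c\,\mathrm{rms}(Y)+\tfrac\Lambda{34}\mathrm{rms}(Z-Y)\le\mathrm{rms}(Z).$$

Next, $Z-Y=e_i-e_j$, where $e_j$ is centered and independent of $e_i$. So $\mathrm{rms}(e)\le\mathrm{rms}(Z-Y)$. By A1, (E1) and Eq. (2),

$$\mathrm{rms}(Z)=\mathrm{rms}(\widehat d)\le\mathrm{rms}(T)\le c\,\mathrm{rms}(Y)+\sqrt2\,\kappa\,\mathrm{rms}(Z-Y).$$

Since $c<1$ and $\mathrm{rms}(Z)>0$, this forces $\mathrm{rms}(Z-Y)>0$. Comparing the two displays gives $\kappa\ge\Lambda/(34\sqrt2)\ge\Lambda/50$. ∎

**Proof of Theorem 6.** The map $\mathcal C$ is continuous. It preserves the compact convex set of pseudo-metrics bounded by $c_R(\mathrm{osc}(r_E^\pi)+R_I)/(1-c)$. Brouwer's theorem gives a fixed point.

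For (a), define

$$M(d)=\max_w\sum_{x,y}w_xw_y\,d(x,y),$$

where $w$ ranges over probability vectors. Taking $w$ uniform on two points shows that $\mathrm{diam}(\mathcal S;d)\le2M(d)$. Independent real variables with a common distribution function $F$ have mean absolute difference $2\int F(1-F)$, which is at most half their range. Bounding $W_1$ by the independent coupling therefore gives

$$M(\mathcal C(d))\le\tfrac12c_R\,\mathrm{osc}(r_d)+c\,M(d).\tag{13}$$

Moreover, $\mathbb E[\mathrm{err}_d\,|\,s,a]\le M(d)$, by taking $w=\mathcal P(\cdot|s,a)$. So Eq. (2) gives $c_R\,\mathrm{osc}(r_d)\le c_R\,\mathrm{osc}(r_E^\pi)+\kappa M(d)$. Hence

$$M(\mathcal C(d))\le\tfrac12c_R\,\mathrm{osc}(r_E^\pi)+(c+\kappa/2)M(d),$$

and iterating proves (a).

For (b), both $\mathrm{err}_d$ and $W_1(d)$ are $1$-Lipschitz in $d$ for the supremum norm. Each of the two rewards in Eq. (1) contributes at most $2\kappa$ to the Lipschitz constant of $\mathcal C$. Thus $\mathcal C$ is a contraction with factor $c+4\kappa<1$.

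If $d$ vanishes on a bisimulation, then $d$ depends only on equivalence classes. Equivalent states then have equal $r_d$, and their transition distributions are at $W_1(d)$ distance zero. So $\mathcal C(d)$ vanishes on the bisimulation too. Iterating from $d=0$ completes the proof. ∎

**Proof of Theorem 7.**

*A code.* Choose a prime $N\in[H^2,2H^2]$, and let $L=\lceil3\ln N/\epsilon^2\rceil=O(\epsilon H)$. Call the elements of $\mathbb F_N^2$ *keys*. There are words $w(u)\in\{0,1\}^L$, one per key, such that these words and the zero word are pairwise at Hamming distance at least $(\frac12-\epsilon)L$. Indeed, for independent uniform words, Hoeffding's inequality bounds the failure probability of each pair by $\exp(-2\epsilon^2L)\le N^{-6}$, and there are at most $N^4$ pairs.

*The chain.* A state $(u,v,i)$ consists of a current key $u$, a stored key $v$ and a phase $i\in\mathbb Z_L$. It is *noisy* if $w_i(v)=1$, and *quiet* otherwise. One step does the following.

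1. At a noisy state, $u=(u_1,u_2)$ is replaced by $(z,\,u_1z+u_2)$ with $z$ uniform in $\mathbb F_N$. At a quiet state, $u$ is unchanged.
2. The phase increases by one.
3. If the new phase is $0$, the new current key is copied into $v$.

There are $N^4L=O(H^9)$ states. Let $d^\circ$ be the ordinary PBSM of the reward $r^\circ=R_I\mathbf 1_{\mathrm{noisy}}$.

*Distinct keys are far apart.* Let $x,y$ have the same phase and distinct current keys. Run two copies $X_t,Y_t$ from them, using at every step an optimal transport plan for $d^\circ$. Iterating Eq. (1) gives

$$d^\circ(x,y)=c_R\,\mathbb E\sum_{t\ge0}c^t\,|r^\circ(X_t)-r^\circ(Y_t)|.$$

Under any coupling, distinct current keys merge in one step with probability at most $1/N$. If both states are noisy, the new keys are uniform on two distinct lines, which share at most one point. If only one is noisy, its new key must hit a prescribed point. If neither is noisy, the keys do not change.

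Let $t_0<t_1<\cdots$ be the positive times of phase $0$, so $t_j\le(j+1)L$. The current keys differ at time $t_j$ with probability at least $(1-1/N)^{t_j}$. In that case, the two reward sequences over the $L$ steps starting at $t_j$ spell out different codewords.

Let $\zeta=(c(1-1/N))^L$. Then $1-\zeta\le L(1/H+1/N)=O(\epsilon)$, and

$$d^\circ(x,y)\ge c_RR_I\big(\tfrac12-\epsilon\big)L\sum_{j\ge0}\zeta^{j+2}\ge c_RR_I\,\frac{(\frac12-\epsilon)\,\zeta^2}{1/H+1/N}\ge\big(\tfrac12-O(\epsilon)\big)c_RR_IH.\tag{14}$$

A noisy state has $N$ equally likely successors, with a common phase and distinct current keys. By Eqs. (2) and (14), every transition from a noisy state has

$$\mathrm{err}_{d^\circ}\ge\big(\tfrac12-O(\epsilon)\big)\kappa H\tau.\tag{15}$$

Transitions from quiet states are deterministic, so their error is zero for every $d$.

*Part (a).* If $\kappa H\ge2+C\epsilon$ with $C$ large enough, the errors in Eq. (15) strictly exceed $\tau$. Hence $r_d=r^\circ$ for all $d$ in a supremum-norm ball around $d^\circ$. On this ball, $\mathcal C$ is the ordinary bisimulation operator for $r^\circ$, which is a $c$-contraction fixing $d^\circ$. So $d^\circ$ is self-consistent and locally attracting, and Eq. (14) bounds its diameter.

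Every codeword is non-zero, so every stationary distribution charges a noisy state, and hence all of its successors. The mean distance is therefore positive.

*Part (b).* Let $r_E=r^\circ/8$ and $1.8\le\kappa H\le2$. We construct two self-consistent metrics on the chain.

The first is $\frac98d^\circ$. By Eq. (15), its errors at noisy states are at least $(1.0125-O(\epsilon))\tau>\tau$. Its bonus at these states is therefore $R_I$, and its total reward is $\frac98r^\circ$, as self-consistency requires.

For the second, consider the compact convex set of pseudo-metrics

$$\mathcal K=\{d:M(d)\le c_RR_IH/8\}.$$

For $d\in\mathcal K$, we have $M(d)\le\kappa H\tau/8\le\tau/4$. So the expected bonus at each state is at most

$$\eta\,\mathrm{diam}(\mathcal S;d)\,M(d)\le2\eta M(d)^2\le R_I/8.$$

Thus $\mathrm{osc}(r_d)\le R_I/4$, and Eq. (13) gives $M(\mathcal C(d))\le c_RR_I(1+cH)/8=c_RR_IH/8$. By Brouwer's theorem, $\mathcal K$ contains a self-consistent metric.

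Appending the bit creates two disjoint copies of the chain. Give one copy the total reward of the first metric, and the other copy that of the second. Let $d$ be the ordinary PBSM of this reward on the union. It restricts to the corresponding metric on each copy. Prediction errors involve only distances within a copy, so $d$ is self-consistent. The two copies of a noisy state have rewards differing by at least $7R_I/8$, so $d$ separates them. ∎
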